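\documentclass[draftcls,onecolumn,journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
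\newcommand{\bc}{\mathbf{c}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\xh}{\hat{\mathbf{x}}}
\newcommand{\wh}{\hat{\mathbf{w}}}
\newcommand{\fh}{\hat{f}}
\newcommand{\delb}{\boldsymbol{\delta}}

\begin{document}
\title{Multilevel Decentralized Stochastic Successive Convex Approximation: Beyond the $\epsilon^{-3/2}$ Rate in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized stochastic successive convex approximation (SCA) reaches an $\epsilon$-KKT point of a composite non-convex problem with $\cO(\epsilon^{-3/2})$ stochastic first-order (SFO) oracle calls. Later methods have the same exponent, and it is regarded as optimal. The lower bound behind this view, however, uses instances whose dimension and diameter grow as $\epsilon$ decreases.

We show that the exponent can be lowered in every fixed dimension $d$ when the initial sublevel set is bounded, as it is for any compact feasible set. We propose \textbf{D}ecentralized \textbf{T}rapping-based \textbf{S}tochastic \textbf{SCA} (\textbf{D-TSSCA}), which alternates SCA steps with cuts computed from a multilevel model of the objective. Up to logarithms and constants depending on $d$, it needs $\epsilon^{-1}$ calls for $d\le5$, which is optimal, and at most $\epsilon^{-3/2+3/(d+1)}$ calls for $d\ge6$. For $d\le3$, the rate $\epsilon^{-1}$ holds without any boundedness. We also prove that every randomized algorithm needs $\Omega(\epsilon^{-3/2+27/(d+15)})$ calls. The optimal exponent is therefore $3/2-\Theta(1/d)$, and the rate $\epsilon^{-3/2}$ is already unavoidable in dimension $\ln(1/\epsilon)$.
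\end{abstract}

\section{Introduction}
A network of $n$ agents seeks a stationary point of
\begin{align}\label{Prob}
 U^\star=\inf_{\x\in\Rn^d}\ U(\x):=\frac1n\sum_{i=1}^n u_i(\x)+h(\x)
 \qquad\text{s.t.}\quad g(\x)\le0 . \tag{$\mathcal P$}
\end{align}
The loss $u_i(\x)=\EE[f_i(\x,\xi_i)]$ is smooth and may be non-convex, and only agent $i$ can sample its gradient. The convex functions $h,g:\Rn^d\to\Rn$ are known to every agent and may be non-smooth. Messages travel along the edges of an undirected graph $\mathcal G$. We count the stochastic first-order (SFO) oracle calls needed to bring the \emph{squared} Karush--Kuhn--Tucker (KKT) residual below $\epsilon$.

Under mean-squared smoothness, the proximal methods ProxGT-SR-O \cite{xin} and DEEPSTORM \cite{deepstorm} solve \eqref{Prob} with $\cO(\epsilon^{-3/2})$ calls. Both use recursive variance reduction \cite{spider,storm}. Idrees, Sharma and Rajawat \cite[Theorem 1 and Corollary 1]{idrees} proved this rate for D-MSSCA, a decentralized successive convex approximation (SCA) method in the line of \cite{next}. The same rate has since been obtained with linearized constraints \cite{sharma} and with an ADMM scheme \cite{hsm}. For smooth unconstrained problems, Chen, Wei and Luo \cite{chen} refined the total number of calls to
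\begin{equation}\label{eq:chen}
 \cO\Big(\frac{L\Delta\sigma}{\epsilon^{3/2}}+\frac{\sigma^2}{\epsilon}+\frac{\sqrt n\,L\Delta}{\epsilon}+n\Big).
\end{equation}
Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\sigma$ is the mean of the local noise levels. The common exponent $3/2$ agrees with the lower bound of Arjevani et al.\ \cite{arjevani}. Their instances have dimension polynomial in $1/\epsilon$, so they do not determine the complexity for a given number of variables.

With exact oracles, a fixed dimension is known to help. Vavasis \cite{vavasis} combined grid search with gradient descent. Bubeck and Mikulincer \cite{bubeck} introduced gradient flow trapping and a ``cut and flow'' method, both related to divide-and-conquer local search \cite{ltt}. Hollender and Zampetakis \cite{hollender} refined trapping with pairs of parallel cuts. These methods compare many function values, which the SFO oracle does not provide. Estimating each value separately is expensive: a cut has about $\epsilon^{-(d-1)/4}$ grid points, each requires about $\epsilon^{-1}$ samples, and the product is already $\epsilon^{-3/2}$ for $d=3$.

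In this work, we replace that product by a sum. The noise in a first-order Taylor remainder at scale $r$ is only $\cO(r^2)$, so a multilevel estimator can share almost all of its samples across a cut. The resulting algorithm, D-TSSCA, has SFO complexity $\tO(\epsilon^{-\alpha_d})$ whenever the initial sublevel set is bounded, where
\begin{equation}\label{eq:alpha}
 \alpha_d=\begin{cases}1,& d\le5,\\[1mm]
 1+\dfrac{(d-2)(d-5)}{2(d^2-3)}\ \le\ \dfrac32-\dfrac3{d+1},& d\ge6.\end{cases}
\end{equation}
For example, $\alpha_6\approx1.06$, $\alpha_{10}\approx1.21$ and $\alpha_{20}\approx1.34$. For $d\le3$ no boundedness is needed, and up to logarithms we obtain \eqref{eq:chen} with its leading term removed. To our knowledge, these are the first SFO bounds for \eqref{Prob} with an exponent below $3/2$ that assume neither convexity nor an error bound. We complement them with a lower bound showing that the gain in the exponent cannot exceed $\cO(1/d)$. Table \ref{tab} summarizes the comparison.

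The cutting geometry and its invariant come from \cite{bubeck,hollender}. The estimator follows the multilevel Monte Carlo principle \cite{heinrich} and is related to nested variance reduction \cite{snvrg}. The lower bound uses a hidden path, as in \cite{hpv,vavasis}, and the rarely informative oracle of \cite{arjevani}. Our contributions are the multilevel model built from stochastic gradients alone, its analysis within a composite decentralized SCA scheme, and the low-dimensional hard instance.

The results have three limitations. The constants in the upper bound grow at least exponentially with $d$, so the earlier methods remain preferable in high dimension. The exact exponent is not determined for $d\ge6$. For $d\ge4$ with unbounded sublevel sets, we do not improve on $3/2$.

\begin{table}[t]
\centering
\caption{Dependence of the SFO complexity on $\epsilon$ (squared residual) under mean-squared smoothness}
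\label{tab}
\begin{tabular}{|c|c|c|}
\hline
\textbf{Method} & \textbf{SFO complexity} & \textbf{Remarks}\\ \hline
ProxGT-SR-O \cite{xin}, DEEPSTORM \cite{deepstorm} & $\cO(\epsilon^{-3/2})$ & proximal, any $d$\\ \hline
D-MSSCA \cite{idrees}, D-SCAMPL \cite{sharma} & $\cO(\epsilon^{-3/2})$ & SCA, any $d$\\ \hline
D-NSS-VR \cite{chen} & $\cO(\epsilon^{-3/2})$ & smooth unconstrained, any $d$\\ \hline
Lower bound \cite{arjevani} & $\Omega(\epsilon^{-3/2})$ & $d=\mathrm{poly}(1/\epsilon)$\\ \hline
\textbf{D-TSSCA (Theorem \ref{the1})} & $\tO(\epsilon^{-1})$ & $d\le3$\\ \hline
\textbf{D-TSSCA (Theorem \ref{the1})} & $\tO(\epsilon^{-1})$ & $d\le5$, bounded sublevel set\\ \hline
\textbf{D-TSSCA (Theorem \ref{the1})} & $\tO(\epsilon^{-3/2+3/(d+1)})$ & $d\ge6$, bounded sublevel set\\ \hline
\textbf{Lower bound (Theorem \ref{the2})} & $\Omega(\epsilon^{-1}+\epsilon^{-3/2+27/(d+15)})$ & every $d$, compact feasible set\\ \hline
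\end{tabular}
\end{table}

\subsection{Notations}
Bold letters are vectors, and $\norm{\cdot}$ is the Euclidean norm. The symbol $\partial$ gives the subdifferential of a convex function or the boundary of a set. Boxes and cubes are closed and axis-parallel. In upper bounds, $\tO$ and $\lesssim$ hide a constant depending only on $d$ and on the condition number $\kappa$ of the surrogates. They also hide a fixed power of $\log((2+\mu R/\sqrt\epsilon)/\zeta)$, where $\mu$, $R$ and $\zeta$ are defined below.

Section \ref{sec:method} describes the algorithm and the assumptions. Section \ref{sec:conv} proves the upper bound, and Section \ref{sec:lower} proves the lower bound.

\section{Proposed method}\label{sec:method}
\subsection{Problem}
Put $u=\frac1n\sum_iu_i$ and $\cX=\{\x: g(\x)\le0\}$. Let $H=h$ on $\cX$ and $H=+\infty$ elsewhere. From now on $U=u+H$, so \eqref{Prob} is the minimization of $U$ over $\Rn^d$. All agents start from the same point $\x^1\in\cX$.

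One SFO call at node $i$ draws a fresh sample $\xi$ and returns $\nabla f_i(\cdot,\xi)$ at up to two points, as in the momentum update of \cite{idrees}. Query points need not be feasible. Network averages are computed exactly by summing up a spanning tree and broadcasting the result, which takes at most $2\operatorname{diam}(\mathcal G)$ rounds. The agents therefore hold identical estimates and make identical decisions. They also share a random seed.

\subsection{Proposed Algorithm}
The method has four components. The constants $L,\sigma_i,\sigma,\mu,\kappa$ are those of Section \ref{sec:assm}, and $a>0$ is a gradient tolerance of order $\sqrt\epsilon$.

\subsubsection{Increment estimates}
For points with $\norm{\p'-\p}\le r$, define
\[
 \A=\nabla u(\p')-\nabla u(\p),\qquad
 \bar\A=\int_0^1\big[\nabla u(\p+t(\p'-\p))-\nabla u(\p)\big]\,dt .
\]
These increments carry gradients and values from $\p$ to $\p'$:
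\begin{equation}\label{eq:transport}
 \nabla u(\p')=\nabla u(\p)+\A,\qquad u(\p')=u(\p)+\ip{\nabla u(\p)+\bar\A}{\p'-\p}.
\end{equation}
One call at node $i$ yields $\nabla f_i(\p+t(\p'-\p),\xi)-\nabla f_i(\p,\xi)$. To estimate $\bar\A$ \emph{with tolerance $\eta$}, we use the cheaper of two rules.
\begin{itemize}
\item \emph{Sparse rule.} Average $\lceil16dL^2r^2/\eta^2\rceil$ calls, each with an independent uniform node $i$ and an independent uniform $t\in[0,1]$.
\item \emph{Dense rule.} Node $i$ averages
\[
 b_i=1+\Big\lfloor \frac{128d\sigma_i\sigma}{n\eta^2}+\sqrt{\frac{32d}{n}}\,\frac{Lr}{\eta}\Big\rfloor
\]
calls, the $j$-th with $t$ uniform in $[(j-1)/b_i,\,j/b_i]$. The $n$ results are then averaged. The allocation proportional to $\sigma_i$ is taken from \cite{chen}.
\end{itemize}
The chosen rule is repeated $m$ times, with $m$ odd, and the coordinatewise median is returned. This is the median-of-means device \cite{nemirovski}. To estimate $\A$, we fix $t=1$. To estimate $\nabla u(\p)$, we apply the dense rule with $r=0$ to the samples $\nabla f_i(\p,\xi)$ and again take the median.

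\subsubsection{Multilevel tables}
Subdivide a cube $\cC$ of side $e$ dyadically. A cell of level $\ell$ has diameter $r_\ell=\sqrt d\,e2^{-\ell}$, and its center lies at distance $r_\ell/2$ from the center of its parent. A table stores an estimate of $\nabla u$ at the center $\bc_0$ of $\cC$. For each cell of level $\ell\ge1$, it stores estimates of the increments from the parent's center to the cell's center, computed with $r=r_\ell$. An entry is computed when first needed and is reused afterwards. We use two kinds of table.
\begin{itemize}
\item A \emph{gradient table} has depth $\ell_g=\min\{\ell\ge0:Lr_\ell\le a\}$. It stores the increments $\A$, and every entry has tolerance $a/(2\ell_g+2)$. For $\x\in\cC$, it returns the sum $\y$ of the entries from the root to a leaf containing $\x$.
\item A \emph{value table of accuracy $\theta$} has depth $\ell_v=\min\{\ell\ge0:Lr_\ell^2\le\theta\}$. It stores both $\A$ and $\bar\A$. The entries of level $\ell\ge0$ have tolerance
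\begin{equation}\label{eq:eta}
 \eta_\ell=\frac{\theta}{4(\ell_v+1)r_\ell}.
\end{equation}
Starting with the value $0$ at $\bc_0$, we apply \eqref{eq:transport} to the stored estimates. This assigns a value and a gradient to each leaf center, and hence an affine model to each leaf. Let $\hat u(\z)$ be the smallest model value among the leaves containing $\z$, and put $\hat U=\hat u+H$.
\end{itemize}

\subsubsection{SCA step}
Let $\x$ be the common iterate and $\y$ its gradient estimate. Node $i$ chooses a strongly convex surrogate $\fh_i$ and computes
\begin{equation}\label{eq:sca}
 \xh_i=\arg\min_{\z\in\cX}\ \fh_i(\z)+\ip{\y-\nabla\fh_i(\x)}{\z-\x}+h(\z).
\end{equation}
This is the subproblem of D-MSSCA, with $\y$ in place of the tracked gradient. Put $\delb_i=\xh_i-\x$ and $\rho=(\frac1n\sum_i\norm{\delb_i}^2)^{1/2}$. If $\mu\rho\le8a$, the algorithm \emph{stops} and outputs $\{\xh_i\}$. Otherwise it replaces $\x$ by $\frac1n\sum_i\xh_i$.

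\subsubsection{Trapping}
The agents maintain a box $\cB$ that no sufficiently steep descent path from $\x$ can leave. Each phase cuts the box, descends for a length $\Lambda$, and discards a third of the box. Algorithm \ref{alg} gives the details. The minimization in line 5 consists of one convex problem for each leaf that meets $E$, and it requires no further oracle calls.

\begin{algorithm}
\caption{\textbf{D}ecentralized \textbf{T}rapping-based \textbf{S}tochastic \textbf{SCA} (\textbf{D-TSSCA})}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Require} $a,R>0$, $\Lambda\ge0$ and integers $K,m$. Set $\x=\x^1$. Let $\cB$ be the cube of side $3R$ centered at $\x^1$.
\For{$k=0$ \textbf{to} $K-1$}
\State Choose a longest side of $\cB$, of length $e$. Let $E$ be the union of the two cross-sections of $\cB$ that trisect this side. Let $\cC\supseteq\cB$ be a cube of side $e$.
\State Set $s_k=a(1+k/K)$ and $\theta=\frac a3\big(\Lambda+\frac e{6K}\big)$. Build a new value table of accuracy $\theta$ on $\cC$, for the leaves meeting $E\cup\{\x\}$.
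\State Let $\z^\star$ minimize $\hat U(\z)+s_k\norm{\z-\x}$ over $E$. If the minimum is at most $\hat U(\x)-\theta$, set $\x=\z^\star$.
\State While the values of $\rho$ in this phase sum to less than $\Lambda$, take an SCA step. These steps share one new gradient table on $\cC$. \textbf{Fail} if $\x$ leaves $\cB$.
\State Discard the outer third of $\cB$ that is farther from $\x$.
\EndFor
\State Take one SCA step with a new gradient table on $\cB$. \textbf{Fail} if it does not stop.
\end{algorithmic}
\end{algorithm}

\subsection{Assumptions}\label{sec:assm}
\subsubsection{Assumptions on \eqref{Prob}}
\begin{assumption}\label{A1}
The initial gap satisfies $U(\x^1)-U^\star\le\Delta$, with $0<\Delta<\infty$.
\end{assumption}
\begin{assumption}\label{A2}
All samples are independent, and $\EE\nabla f_i(\x,\xi_i)=\nabla u_i(\x)$ for every $\x\in\Rn^d$.
\end{assumption}
\begin{assumption}\label{A3}
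For every $\x\in\Rn^d$, $\EE\norm{\nabla f_i(\x,\xi_i)-\nabla u_i(\x)}^2\le\sigma_i^2$. We write $\sigma=\frac1n\sum_i\sigma_i$.
\end{assumption}
\begin{assumption}\label{A4}
For all $\x,\z\in\Rn^d$, $\EE\norm{\nabla f_i(\x,\xi_i)-\nabla f_i(\z,\xi_i)}^2\le L^2\norm{\x-\z}^2$, with $L>0$.
\end{assumption}
By Jensen's inequality, \ref{A4} makes each $u_i$, and hence $u$, $L$-smooth.

\subsubsection{Assumption on the surrogate}
\begin{assumption}\label{A5}
Each $\fh_i$ is $\mu$-strongly convex with $\mu\ge L$, and $\nabla\fh_i$ is $\kappa\mu$-Lipschitz.
\end{assumption}
The condition $\mu\ge L$ can be met by adding a proximal term. A Lipschitz surrogate gradient is used in the proof of \cite[Theorem 1]{idrees} and is assumed explicitly in \cite{sharma}. The linear term in \eqref{eq:sca} makes tangent matching unnecessary. Surrogates may change from step to step. Our counts exclude any samples used to form them; the choice $\fh_i(\z)=\frac\mu2\norm{\z-\x}^2$ uses none.

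\subsubsection{Assumption on the network}
\begin{assumption}\label{A6}
The graph $\mathcal G$ is connected.
\end{assumption}

\subsection{Approximate optimality}
For $\x\in\cX$, let $G(\x)=\operatorname{dist}(\mathbf 0,\nabla u(\x)+\partial H(\x))$. We call the output $\epsilon$-KKT if
\begin{equation}\label{opt}
 \frac1n\sum_{i=1}^nG(\xh_i)^2\le\epsilon .
\end{equation}
The guarantee in \cite{idrees} bounds this quantity in expectation at a random iteration. We bound it at the last iteration, both with high probability and in expectation.

\section{Convergence Analysis}\label{sec:conv}
Fix an accuracy $\epsilon>0$, a failure probability $\zeta\in(0,1/2]$ and a radius $R>0$. Set
\begin{equation}\label{eq:par}
\begin{gathered}
 a=\frac{\sqrt\epsilon}{34\kappa},\qquad
 K=d\Big\lceil\log_{3/2}\Big(2+\frac{\sqrt d\,\mu R}{a}\Big)\Big\rceil,\qquad
 \nu=1+\frac{LR}a,\\
 \Lambda=0\ \text{ if } d\le5,\qquad
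 \Lambda=R\,\nu^{(d-1)(d-5)/(d^2-3)}\ \text{ if } d\ge6 .
\end{gathered}
\end{equation}
Each block of $d$ phases multiplies every side of $\cB$ by $2/3$. The final box is thus a cube of diameter at most $3a/\mu$.

Since $e\le3R$ and $\theta\ge ae/(18K)$, every table has depth at most $\bar\ell=\lceil\log_2(2+54dKLR/a)\rceil$. A run therefore computes at most $N=3(K+1)2^{d(\bar\ell+1)}$ estimates. Let $m$ be the least odd integer with $m\ge\log_2(16dN/\zeta)$. Note that $K,\bar\ell,m\lesssim1$. We summarize all estimation errors by
\[
 Z=\max\Big\{1,\ \max_{\text{estimates of the run}}\frac{\norm{\text{error}}}{\text{tolerance}}\Big\}.
\]

Lemma \ref{lem:inc} controls $Z$, and Lemma \ref{lem:tab} converts this into accuracy of the tables. Lemmas \ref{lem:sca} and \ref{lem:trap} show that the algorithm succeeds when $Z=1$. Lemma \ref{lem:cost} counts the oracle calls, and Theorem \ref{the1} combines these results.

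\begin{lemma}\label{lem:inc}
Under \ref{A2}--\ref{A4}, $\PP(Z>t)\le\zeta t^{-4}$ for all $t\ge1$. An estimate of $\nabla u(\p)$ with tolerance $\eta$ uses $\tO(n+\sigma^2/\eta^2)$ calls. The number of calls for an increment estimate is
\begin{equation}\label{eq:inccost}
 \tO\Big(1+\min\Big\{\frac{L^2r^2}{\eta^2},\ \frac{\sigma^2}{\eta^2}+\frac{\sqrt n\,Lr}{\eta}\Big\}\Big).
\end{equation}
\end{lemma}
The proof, in Appendix \ref{app:inc}, uses only second moments.

\begin{lemma}\label{lem:tab}
Under \ref{A4}, every vector $\y$ returned by a gradient table satisfies $\norm{\y-\nabla u(\x)}\le aZ$. If $Z=1$, every value table satisfies $|\hat u(\z)-u(\z)+u(\bc_0)|\le\theta/2$ wherever it is evaluated.
\end{lemma}
In particular, when $Z=1$, differences of $\hat U$ between feasible points are accurate to within $\theta$. Appendix \ref{app:tab} proves the lemma by adding the errors along a branch. We next examine one SCA step.

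\begin{lemma}\label{lem:sca}
Let \ref{A4} and \ref{A5} hold, and let $\x\in\cX$.
\begin{enumerate}
\item If $\mu\rho\le8a$, then $\big(\frac1n\sum_iG(\xh_i)^2\big)^{1/2}\le16\kappa a+\norm{\y-\nabla u(\x)}$.
\item Suppose $\norm{\y-\nabla u(\x)}\le a$. For a probability vector $\pi$, put $\bv=\sum_i\pi_i\delb_i$ and $\rho_\pi=(\sum_i\pi_i\norm{\delb_i}^2)^{1/2}$. If $\mu\rho_\pi>8a$, then
\begin{equation}\label{eq:descent}
 U(\x+t\bv)+2a\norm{t\bv}\le U(\x)-at\rho_\pi\qquad\text{for all }t\in[0,1].
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:sca}. Because \eqref{eq:descent} holds on the whole segment, a step cannot jump over a wall of the box. To make this precise, for $\x\in\cX$ write
\[
 \z\preceq_s\x\quad\Longleftrightarrow\quad U(\z)+s\norm{\z-\x}\le U(\x).
\]
This relation is transitive, and it becomes more restrictive as $s$ increases.

\begin{lemma}\label{lem:trap}
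Let \ref{A4} and \ref{A5} hold. Suppose that $\z\preceq_a\x^1$ implies $\norm{\z-\x^1}_\infty\le R$. If $Z=1$, then Algorithm \ref{alg} stops with an output.
\end{lemma}
\begin{IEEEproof}
We prove the following invariant at the start of phase $k$. The index $k=K$ refers to line 9, with $s_K=2a$.
\begin{equation}\label{eq:inv}
 \x\in\cB\cap\cX,\qquad\text{and no }\z\in\partial\cB\text{ satisfies }\z\preceq_{s_k}\x .
\end{equation}
It holds for $k=0$, since $\partial\cB$ is at $\ell_\infty$-distance $3R/2$ from $\x^1$. Assume it for some $k<K$, write $s=s_k\le2a$, and suppose the algorithm does not stop in this phase.

Let $\x'$ be the iterate after line 5. We claim that
\begin{equation}\label{eq:cut}
 \x'\preceq_s\x,\qquad U(\z)+s\norm{\z-\x'}\ge U(\x')-2\theta\quad\text{for all }\z\in E.
\end{equation}
If the test in line 5 fails, then $\x'=\x$, and Lemma \ref{lem:tab} gives the second statement. If the test succeeds, Lemma \ref{lem:tab} gives $\z^\star\preceq_s\x$. Minimality of $\z^\star$ also gives
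\[
 U(\z)+s\norm{\z-\x}\ge U(\z^\star)+s\norm{\z^\star-\x}-\theta\qquad(\z\in E),
\]
and \eqref{eq:cut} follows from the triangle inequality.

Now apply \eqref{eq:descent} with uniform $\pi$ to each step of line 6. By transitivity, every point $\z$ of the polygonal path of iterates satisfies $\z\preceq_s\x$. The path starts in $\cB$ and avoids $\partial\cB$ by \eqref{eq:inv}, so line 6 does not fail. Summing \eqref{eq:descent} at $t=1$ shows that its endpoint $\x''$ satisfies
\[
 U(\x'')+s\norm{\x''-\x'}\le U(\x')-a\Lambda .
\]
Together with \eqref{eq:cut}, this yields $U(\z)+s\norm{\z-\x''}\ge U(\x'')+a\Lambda-2\theta$ for all $\z\in E$.

The new wall created in line 7 is part of $E$, and its distance from $\x''$ is at least $e/6$. For $\z$ on this wall,
\[
 U(\z)+s_{k+1}\norm{\z-\x''}\ge U(\x'')+a\Lambda-2\theta+\frac{ae}{6K}=U(\x'')+\theta .
\]
The rest of the new boundary lies in the old boundary. There, $\z\preceq_{s_{k+1}}\x''$ would imply $\z\preceq_s\x$, which is excluded. This proves \eqref{eq:inv} for $k+1$.

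Finally, suppose that $\mu\norm{\delb_i}>8a$ for some $i$ in line 9. Apply \eqref{eq:descent} with $\pi$ concentrated on $i$. By \eqref{eq:inv}, the segment from $\x$ to $\xh_i$ stays in $\cB$. This is impossible, because $\cB$ has diameter at most $3a/\mu$. Hence $\mu\rho\le8a$, and the algorithm stops.
\end{IEEEproof}

The next lemma is the source of the improved exponent. On a cut, the number of cells grows by a factor $2^{d-1}$ per level, while the cost of one cell falls by a factor $2^4$.

\begin{lemma}\label{lem:cost}
Under \ref{A2}--\ref{A4}, the following bounds on the number of calls hold in each phase, for every outcome of the samples. Put $M=Le^2/\theta$ and $Q_0=n+\sigma^2/a^2$.
\begin{enumerate}
\item The value table uses $\tO\big(Q_0+M^{\max\{2,(d-1)/2\}}\big)$ calls.
\item If $d\le3$, the value table uses $\tO(Q_0+\sqrt n\,M)$ calls.
\item If $d\ge6$, the gradient table uses $\tO\big(Q_0+\nu^2(\Lambda/R)^{(d-2)/(d-1)}\big)$ calls.
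\end{enumerate}
Line 9 uses $\tO(Q_0)$ calls.
\end{lemma}
\begin{IEEEproof}
Consider the value table. From \eqref{eq:eta} and $\theta\ge ae/(18K)$,
\[
 \eta_\ell\gtrsim a2^\ell,\qquad Lr_\ell/\eta_\ell\lesssim M4^{-\ell}.
\]
The root therefore costs $\tO(Q_0)$. For $1\le\ell\le\ell_v$ we have $Lr_{\ell-1}^2>\theta$, that is, $4^\ell<4dM$. At most $4\cdot2^{\ell(d-1)}+2^d$ cells of level $\ell$ meet $E\cup\{\x\}$, and only these are needed. By the first bound in \eqref{eq:inccost}, the cost of level $\ell$ is
\[
 \lesssim2^{\ell(d-1)}\big(1+M^216^{-\ell}\big)\lesssim2^{\ell(d-5)}M^2\lesssim M^{\max\{2,(d-1)/2\}}.
\]
If $d\le3$, the second bound in \eqref{eq:inccost} shows that this cost is also
\[
 \lesssim4^\ell\Big(1+\frac{\sigma^2}{a^24^\ell}+\frac{\sqrt n\,M}{4^\ell}\Big)\lesssim\frac{\sigma^2}{a^2}+\sqrt n\,M .
\]
Summing over the $\tO(1)$ levels proves the first two statements.

In the gradient table, the root again costs $\tO(Q_0)$. For $1\le\ell\le\ell_g$ we have $Lr_\ell>a/2$, so one entry costs $\tO((Le/a)^24^{-\ell})$. The table is evaluated only on a polygonal path of length less than $\Lambda$, and such a path meets at most $3^d(1+\Lambda2^\ell/e)$ cells of level $\ell$. The level has $2^{\ell d}$ cells in total, and no entry is computed twice. Bounding a minimum by a weighted geometric mean gives
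\[
 \min\{2^{\ell d},\,\Lambda2^\ell/e\}\le(2^{\ell d})^{\frac1{d-1}}(\Lambda2^\ell/e)^{\frac{d-2}{d-1}}=4^\ell(\Lambda/e)^{\frac{d-2}{d-1}}.
\]
Each level thus costs $\tO\big((Le/a)^2(1+(\Lambda/e)^{(d-2)/(d-1)})\big)$. This expression increases with $e$. Since $e\le3R$ and $\Lambda\ge R$, the third statement follows.

In line 9 we have $Lr_0\le3a$. The table there has depth at most two and is evaluated once.
\end{IEEEproof}

We can now state the main result.

\begin{theorem}\label{the1}
Let \ref{A1}--\ref{A6} hold, and run D-TSSCA with the parameters \eqref{eq:par}. In each of the following cases, it outputs points satisfying \eqref{opt} with probability at least $1-\zeta$.
\begin{enumerate}
\item Let $d\ge1$, and suppose that $\norm{\x-\x^1}_\infty\le R$ whenever $U(\x)\le U(\x^1)$. With $\alpha_d$ as in \eqref{eq:alpha}, the total number of SFO calls in the network is
\begin{equation}\label{eq:main1}
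 \tO\Big(n+\frac{\sigma^2}{\epsilon}+\Big(\frac{L^2R^2}{\epsilon}\Big)^{\alpha_d}\Big).
\end{equation}
\item Let $d\le3$, with no boundedness assumption, and take $R=\Delta/a$. The total number of SFO calls is
\begin{equation}\label{eq:main2}
 \tO\Big(n+\frac{\sigma^2}{\epsilon}+\frac{\sqrt n\,L\Delta}{\epsilon}\Big).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
If $\z\preceq_a\x^1$, then $U(\z)\le U(\x^1)$ and $\norm{\z-\x^1}\le\Delta/a$. Lemma \ref{lem:trap} therefore applies in both cases. By Lemma \ref{lem:inc}, with probability at least $1-\zeta$ we have $Z=1$, and then the algorithm produces an output. By Lemmas \ref{lem:tab} and \ref{lem:sca}, any output satisfies
\begin{equation}\label{eq:gapZ}
 \frac1n\sum_{i=1}^nG(\xh_i)^2\le(17\kappa aZ)^2=\frac{\epsilon Z^2}4 .
\end{equation}
This proves \eqref{opt}.

It remains to sum the costs in Lemma \ref{lem:cost} over $K\lesssim1$ phases. If $d\le5$, then line 6 is skipped and $M\le54KLR/a$. The first statement of the lemma gives \eqref{eq:main1}. For $d\le3$ and $R=\Delta/a$, the second statement gives \eqref{eq:main2}.

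If $d\ge6$, put $\lambda=\Lambda/R$. Then $M\le27LR^2/(a\Lambda)\le27\nu/\lambda$, so the total is
\[
 \tO\Big(Q_0+(\nu/\lambda)^{\frac{d-1}2}+\nu^2\lambda^{\frac{d-2}{d-1}}\Big).
\]
We have $\frac{d-1}2+\frac{d-2}{d-1}=\frac{d^2-3}{2(d-1)}$. Hence the choice of $\Lambda$ in \eqref{eq:par} makes each of the last two terms equal to $\nu^{2+(d-2)(d-5)/(d^2-3)}=\nu^{2\alpha_d}$. This gives \eqref{eq:main1}.
\end{IEEEproof}

\begin{rem}
The first case covers every compact feasible set. It also covers every coercive regularizer when $u$ is bounded below. In this case \ref{A3} is needed only at $\x^1$. Indeed, all queries lie within $\cO(\sqrt dR)$ of $\x^1$, where \ref{A4} bounds the noise level by $\sigma_i+\cO(\sqrt dLR)$. Using these levels leaves \eqref{eq:main1} unchanged.
\end{rem}
\begin{rem}
When the $\sigma_i$ are equal, each node makes a fraction $1/n$ of the calls in expectation, so \eqref{eq:main1} gives a linear speedup. Each vector averaged for a table uses at least one oracle call, and there are $\tO(1+\mu\Lambda/a)=\tO(\mu\nu^2/L)$ SCA steps. For fixed problem parameters, the numbers of transmitted vectors and of convex subproblems are therefore also $\tO(\epsilon^{-\alpha_d})$. For $d\le5$, the cuts do all of the search and a single SCA step produces the output.
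\end{rem}

The following corollary gives the guarantee in expectation, which is the form used in \cite{idrees}.

\begin{cor}\label{cor1}
In either case of Theorem \ref{the1}, take $\zeta=1/2$ and restart D-TSSCA whenever it fails. Then $\EE\frac1n\sum_iG(\xh_i)^2\le\epsilon$, and the expected number of SFO calls obeys \eqref{eq:main1} or \eqref{eq:main2}, respectively.
\end{cor}
\begin{IEEEproof}
The runs are independent and each succeeds with probability at least $1/2$, so at most two are needed on average. Lemma \ref{lem:inc} gives $\EE Z^2\le1+\int_1^\infty2\zeta t^{-3}dt\le2$. By \eqref{eq:gapZ}, the expected gap of a run, conditioned on its success, is at most $(\epsilon/4)\cdot2/(1/2)=\epsilon$.
\end{IEEEproof}

\section{Lower bound}\label{sec:lower}
We now allow any randomized algorithm that accesses the losses only through SFO calls and outputs a point $\tilde\x\in\cX$. Communication and computation are free.

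\begin{theorem}\label{the2}
There is a universal constant $c>0$ such that the following holds for all $n,d\ge1$ and $0<\epsilon\le c$. Suppose an algorithm makes at most
\[
 c\,\epsilon^{-\max\{1,\ 3/2-27/(d+15)\}}
\]
calls in total. Then there is an instance in $\Rn^d$ on which $\PP(G(\tilde\x)^2>\epsilon)\ge1/4$. This instance has $h=0$, $\x^1=\mathbf0$ and $\cX\subseteq[-4,4]^d$, and it satisfies \ref{A1}--\ref{A4} with $L=\sigma_i=\Delta=1$.
\end{theorem}

By Markov's inequality, the same bound holds up to constants when the gap and the number of calls are measured in expectation. Theorem \ref{the1} is thus optimal in $\epsilon$ for $d\le5$, up to logarithms, and the optimal exponent is $3/2-\Theta(1/d)$ in general. For $d\ge\ln(1/\epsilon)$, the lower bound is $\Omega(\epsilon^{-3/2})$. Consequently, no bound of the form $\mathrm{poly}(d)\,\epsilon^{-\alpha}$ can hold with a fixed $\alpha<3/2$.

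The hard instance hides a sequence of random points. When two blocks of variables hold consecutive points of the sequence, a weak slope pulls a third block toward the next point. The oracle reveals this slope only rarely. One further coordinate removes all stationary points away from the end of the sequence.

Let $q\ge1$, let $J$ be a large integer, and put $\gamma=1/(10J)$ and $w=\gamma^{3/q}/4$. Write
\[
 \x=(\tau,\x^{(0)},\x^{(1)},\x^{(2)})\in\Rn\times(\Rn^q)^3,
\]
with block indices read modulo $3$. The feasible set is $\cX=[0,4]\times\mathbb B^3$, where $\mathbb B$ is the unit ball of $\Rn^q$. Call $\bc_1,\dots,\bc_J\in\mathbb B$ \emph{separated} if their pairwise distances exceed $4w$.

Fix a $C^\infty$ function $\Gamma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0<\Gamma'\le2$ on $(0,1)$. Let $\psi(s)=\int_0^s\Gamma$. For $1\le j\le J$, define
\[
 \beta_j=1-\Gamma\big(\norm{\x^{(j)}-\bc_j}/w-1\big),\qquad
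 \phi_j=\sqrt{w^2+\norm{\x^{(j)}-\bc_j}^2},
\]
and set $\beta_j=\phi_j=0$ for all other $j$. The forward and backward weights and depths are
\begin{align*}
 \omega_j^+&=\beta_{j-2}\beta_{j-1}(1-\beta_j),&
 D_j^+&=2\tau+4+\gamma(5j-\phi_j-\phi_{j-1}),&&3\le j\le J+1,\\
 \omega_j^-&=\beta_{j+2}\beta_{j+1}(1-\beta_j),&
 D_j^-&=2\psi\big(\tau-2+\gamma(5(J-j)-\phi_j-\phi_{j+1})\big),&&1\le j\le J-2,\\
 \omega_0^-&=\beta_2\beta_1,&
 D_0^-&=2\psi\big(\tau+2-\gamma(\phi_1+\phi_2)\big).
\end{align*}
With $W^\pm=\sum_jD_j^\pm\omega_j^\pm$ and $S=\Gamma(\tau-3)$, let
\begin{equation}\label{eq:F}
 F=\tau+\gamma(1-\Gamma(\tau))(\phi_1+\phi_2)-(1-S)W^--SW^+,\qquad
 I=\gamma S\sum_j\phi_j\omega_j^+ .
\end{equation}
Here $I$ is the part of $F$ that points toward the next hidden point.

\begin{lemma}\label{lem:geom}
There are universal constants $J_0$ and $C$ such that the following holds if $J\ge J_0$ and the points are separated.
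\begin{enumerate}
\item On $[-1,5]\times(2\mathbb B)^3$, the value, gradient and Hessian of $F$ have norm at most $C/w^2$. Those of $I$ have norm at most $C\gamma/w^2$.
\item At every $\x\in\cX$ with $\beta_{J-1}\beta_J=0$, there is a feasible unit direction along which the derivative of $F$ is at most $-\gamma/8$.
\end{enumerate}
\end{lemma}
Appendix \ref{app:geom} proves the lemma by considering the possible values of $\tau$.

\begin{IEEEproof}[Proof of Theorem \ref{the2}]
All nodes receive the same loss. Let $Q$ be the bound on the number of calls.

For the exponent $1$, take $\cX=[-1,1]^d$ and $f_i(\x,\xi)=(\pm2\sqrt\epsilon+\xi)[\x]_1$, with $\xi$ standard normal. Then $G(\tilde\x)^2\le\epsilon$ only if $[\tilde\x]_1=\mp1$, so the algorithm must identify the sign. The two laws of the observations have Kullback--Leibler divergence at most $8Q\epsilon$. If $Q\le1/(16\epsilon)$, Pinsker's inequality bounds their total variation distance by $1/2$. One of the two signs then gives an error probability of at least $1/4$. This proves the theorem for $d\le39$.

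For $d\ge40$, let $q=\lfloor(d-1)/3\rfloor$. Any remaining coordinates are restricted to $[-1,1]$ and do not enter the loss. Let $\varphi$ be a smooth cutoff that equals $1$ near $[0,4]\times\mathbb B^3$ and vanishes outside $[-1,5]\times(2\mathbb B)^3$. A product of four radial cutoffs has universally bounded first and second derivatives. Define
\[
 f_i(\x,\xi)=c_1w^2\varphi(\x)\Big[F(\x)+\Big(\frac{\xi}{\gamma^2}-1\Big)I(\x)\Big],\qquad
 \xi\sim\mathrm{Bernoulli}(\gamma^2).
\]
The factor $\xi/\gamma^2-1$ has mean zero and variance at most $\gamma^{-2}$. For separated points and a small universal $c_1$, Lemma \ref{lem:geom} therefore gives \ref{A1}--\ref{A4} with $L=\sigma_i=\Delta=1$. Also, $G(\x)\ge-\ip{\nabla u(\x)}{\bv}$ for every feasible unit direction $\bv$. Hence
\begin{equation}\label{eq:biggap}
 G(\x)\ge\frac{c_1w^2\gamma}{8}=\frac{c_1}{128}\,\gamma^{1+6/q}\qquad\text{whenever }\x\in\cX\text{ and }\beta_{J-1}\beta_J=0.
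\end{equation}

Draw $\bc_1,\dots,\bc_J$ independently and uniformly from $\mathbb B$, and suppose $Q\le\gamma^{-3}/100$. Before each call, let $P$ be $2$ plus the number of earlier samples equal to $1$. Call a point \emph{clean} if, at that point, $\beta_{P+1}=0$ and $\beta_j\beta_{j+1}=0$ for all $j>P$.

Consider a simulated oracle that answers after replacing $\beta_j$ by zero for all $j>P$. At a clean point its answer is the true one, because $\beta_j$ has zero gradient wherever it vanishes. The only surviving term that involves a point beyond $\bc_P$ is the term $\gamma S\phi_{P+1}\omega^+_{P+1}$ of $I$. This term cancels when $\xi=0$. Thus, given the samples and the algorithm's randomness, each query of the simulated run is a function of $\bc_1,\dots,\bc_P$ alone. The same is true of its output. Each of these at most $2Q+1$ points fails to be clean with probability at most
\[
 (2w)^q+J(2w)^{2q}\le2\gamma^3 .
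\]
We now bound three bad events.
\begin{itemize}
\item Some query or the output is not clean. This has probability at most $0.04+2\gamma^3$.
\item At least $J/2$ samples equal $1$. By Markov's inequality, this has probability at most $2Q\gamma^2/J\le0.2$.
\item The points are not separated. This has probability at most $J^2(4w)^q=\gamma/100$.
\end{itemize}
For large $J$, with probability at least $1/2$ none of them occurs. The true and simulated runs then coincide, and $P<J-1$ at the end. The clean output therefore satisfies \eqref{eq:biggap}. By averaging, some fixed separated choice of points makes the output satisfy this bound with probability at least $1/2$.

Finally, let $J$ be the largest integer for which the right side of \eqref{eq:biggap} exceeds $\sqrt\epsilon$. For $\epsilon$ below a universal constant, $J$ is large enough, and $\gamma$ is within universal factors of $\epsilon^{q/(2q+12)}$. Thus $\gamma^{-3}$ is within universal factors of $\epsilon^{-3/2+9/(q+6)}$. The inequality $q+6\ge(d+15)/3$ completes the proof.
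\end{IEEEproof}

\section{Conclusion and Future work}
For decentralized stochastic composite problems with a bounded sublevel set, the exponent $3/2$ is not optimal in any fixed dimension. D-TSSCA attains the optimal exponent $1$ for $d\le5$, and it does so without boundedness for $d\le3$. In higher dimensions it lowers the exponent by an amount of order $1/d$, and no algorithm can improve that order. The exact exponent for $d\ge6$ remains open, as does the case of unbounded sublevel sets for $d\ge4$. Our results are theoretical. A practical version would need smaller dimensional constants, and it would be useful to replace exact averaging by gossip.

\appendices
\section{Proof of Lemma \ref{lem:inc}}\label{app:inc}
\begin{IEEEproof}
Both rules are unbiased. In the sparse rule, each call has second moment at most $L^2r^2$, so the mean-squared error is at most $\eta^2/(16d)$.

In the dense rule, a call at node $i$ has variance at most $4\sigma_i^2$ given $t$. Its conditional mean varies by at most $Lr/b_i$ over the interval from which $t$ is drawn. By independence, the mean-squared error is at most
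\[
 \frac1{n^2}\sum_{i=1}^n\Big(\frac{4\sigma_i^2}{b_i}+\frac{L^2r^2}{b_i^3}\Big)\le\frac{\eta^2}{32d}+\frac{\eta^2}{32d}=\frac{\eta^2}{16d}.
\]
The same bound covers the estimates of $\A$ and $\nabla u(\p)$.

By Chebyshev's inequality, a given coordinate of one repetition errs by more than $t\eta/\sqrt d$ with probability at most $1/(16t^2)$. Its median does so only if at least $m/2$ repetitions do, which has probability at most $2^m(16t^2)^{-m/2}=(2t)^{-m}$. Each estimate uses fresh samples, so this holds conditionally on the past. A union bound over $d$ coordinates and at most $N$ estimates gives
\[
 \PP(Z>t)\le dN(2t)^{-m}\le\zeta t^{-4}.
\]

The sparse rule costs $\tO(1+L^2r^2/\eta^2)$, and the dense rule costs $\tO(n+\sigma^2/\eta^2+\sqrt nLr/\eta)$. If $Lr/\eta\le\sqrt n$, the first cost is $\tO(1+\sqrt nLr/\eta)$. Otherwise $n\le\sqrt nLr/\eta$, and the term $n$ can be dropped from the second. This proves \eqref{eq:inccost}. The dense rule with $r=0$ gives the cost of estimating a gradient.
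\end{IEEEproof}

\section{Proof of Lemma \ref{lem:tab}}\label{app:tab}
\begin{IEEEproof}
A branch of a gradient table has $\ell_g+1$ entries, whose errors add to at most $aZ/2$. The true gradient changes by at most $Lr_{\ell_g}/2\le a/2$ between the leaf center and $\x$. This proves the first claim.

Now consider a value table with $Z=1$. Since $\eta_\ell=2\eta_{\ell-1}$, the gradient error at a center of level $\ell$ is at most $\sum_{j\le\ell}\eta_j\le2\eta_\ell$. By \eqref{eq:transport}, passing from level $\ell-1$ to level $\ell$ increases the value error by at most
\[
 (2\eta_{\ell-1}+\eta_\ell)\frac{r_\ell}2=\eta_\ell r_\ell=\frac{\theta}{4(\ell_v+1)} .
\]
Evaluating the affine model inside a leaf adds at most $\eta_{\ell_v}r_{\ell_v}+Lr_{\ell_v}^2/8$. The total is at most $\theta/4+\theta/8<\theta/2$. This holds for every leaf containing the point, and hence for $\hat u$.
\end{IEEEproof}

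\section{Proof of Lemma \ref{lem:sca}}\label{app:sca}
\begin{IEEEproof}
The optimality condition of \eqref{eq:sca} is
\[
 \wh_i:=-\y-\big(\nabla\fh_i(\xh_i)-\nabla\fh_i(\x)\big)\in\partial H(\xh_i).
\]
It follows that
\[
 G(\xh_i)\le\norm{\nabla u(\xh_i)+\wh_i}\le(L+\kappa\mu)\norm{\delb_i}+\norm{\y-\nabla u(\x)}.
\]
Since $L\le\mu\le\kappa\mu$, Minkowski's inequality proves the first statement.

Convexity of $H$ and strong convexity of $\fh_i$ give
\[
 H(\xh_i)-H(\x)\le\ip{\wh_i}{\delb_i}\le-\ip{\y}{\delb_i}-\mu\norm{\delb_i}^2 .
\]
By Jensen's inequality, $H(\x+t\bv)\le H(\x)-t\ip{\y}{\bv}-t\mu\rho_\pi^2$. Add the quadratic upper bound for $u$, and use $\norm{\bv}\le\rho_\pi$, $t\le1$ and $L\le\mu$. This yields
\[
 U(\x+t\bv)\le U(\x)+ta\rho_\pi-\frac{t\mu}2\rho_\pi^2\le U(\x)-3at\rho_\pi,
\]
which implies \eqref{eq:descent}.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:geom}}\label{app:geom}
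\begin{IEEEproof}
Call an index $j$ \emph{active} at $\x$ if $\beta_j>0$. By separation, each block has at most one active index. There are thus at most two pairs of consecutive active indices, and if there are two, they share an index. A weight is positive only if its pair of indices is active. A weight that vanishes at a point vanishes there with all its derivatives.

On the set in the first statement, $\beta_j$, $\phi_j$ and $D_j^\pm$ are universally bounded. The first two derivatives of $\beta_j$ have norms $\cO(1/w)$ and $\cO(1/w^2)$, and those of $\phi_j$ have norms at most $1$ and $1/w$. None of these constants depends on $q$. At most two terms of each sum contribute at any point, so the first statement follows.

For the second statement, note that both families of weights have the same sum,
\[
 \chi:=\sum_j\omega_j^+=\sum_j\omega_j^-=\sum_j\beta_j\beta_{j+1}-\sum_j\beta_j\beta_{j+1}\beta_{j+2}.
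\]
On $\cX$ we have $0\le\phi_j\le5/2$. Hence $D_j^+$ is nondecreasing in $j$, $D_j^-$ is nonincreasing in $j$, and
\begin{equation}\label{eq:depths}
 0\le D_j^-\le2\tau+4\le D_l^+\le13\qquad\text{for all }j,l.
\end{equation}
For $1\le j\le J$ with $\beta_j<1$, let $\partial_j$ denote the derivative along the unit direction that moves $\x^{(j)}$ toward $\bc_j$. This direction is feasible. Since $\norm{\x^{(j)}-\bc_j}>w$,
\begin{equation}\label{eq:pull}
 \partial_j\beta_j\ge0,\qquad\partial_j\phi_j\le-1/2 .
\end{equation}
We may assume that
\begin{equation}\label{eq:tau}
 \partial_\tau F\ge-1/4\ \text{ if }\tau<4,\qquad\partial_\tau F\le1/4\ \text{ if }\tau>0,
\end{equation}
since otherwise moving $\tau$ gives the required direction. The local formulas below hold for values and first derivatives at the point considered.

\emph{Case 1: $\tau=4$.} Here $F=\tau-W^+$, and \eqref{eq:tau} gives $\chi\ge3/8$. Let $j$ be the smallest index with $\omega_j^+>0$. Then $\beta_j<1$, and $j\le J$ because $\beta_{J-1}\beta_J=0$. The index $j-2$ is active, so $j+1$ is not. Therefore
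\[
 W^+=\beta_{j-1}\big[D_j^+\beta_{j-2}(1-\beta_j)+D_{j+1}^+\beta_j\big].
\]
Both depths depend on $\x^{(j)}$ only through the term $-\gamma\phi_j$. By \eqref{eq:pull},
\[
 -\partial_jF\ge\frac{\gamma\chi}2+\beta_{j-1}\big(D_{j+1}^+-\beta_{j-2}D_j^+\big)\partial_j\beta_j\ge\frac{3\gamma}{16}.
\]

\emph{Case 2: $3\le\tau<4$.} Every depth has $\tau$-derivative $2$ and is at least $2\psi(1)>0$. Thus $\partial_\tau F=1-2\chi-S'(W^+-W^-)$. By \eqref{eq:depths}, $0\le S'(W^+-W^-)\le26\chi$, so \eqref{eq:tau} gives $1/38\le\chi\le5/8$.

Let $(l-1,l)$ be the first pair of consecutive active indices. Then $l-2$ and $l+2$ are inactive, and
\begin{align*}
 \chi&=\beta_l\big(\beta_{l-1}+\beta_{l+1}-\beta_{l-1}\beta_{l+1}\big),\\
 W^+&=\beta_l\big[D_{l+1}^+\beta_{l-1}(1-\beta_{l+1})+D_{l+2}^+\beta_{l+1}\big],\\
 W^-&=\beta_l\big[D_{l-1}^-\beta_{l+1}(1-\beta_{l-1})+D_{l-2}^-\beta_{l-1}\big].
\end{align*}
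When $l=J$, the terms with the factor $\beta_{l+1}=0$ are omitted. Hold the depths fixed. Their monotonicity in the index gives
\[
 \frac{\partial W^\pm}{\partial\beta_j}\ge2\psi(1)\frac{\partial\chi}{\partial\beta_j}\qquad\text{for each active }j\in\{l-1,l,l+1\}.
\]
If $\beta_l\le3/4$, choose $j=l$. Otherwise $\beta_{l-1}$ and $\beta_{l+1}$ are both at most $5/6$, and we choose the index of the larger one. In either case, the bounds on $\chi$ give
\[
 \frac1{76}\le\beta_j\le\frac56,\qquad\frac{\partial\chi}{\partial\beta_j}\ge\frac1{38}.
\]
Since $\Gamma'>0$ on $(0,1)$, we have $\partial_j\beta_j\ge c_2/w\ge c_2$ for a universal $c_2>0$. Each depth changes at rate at most $2\gamma$ in this direction. Hence, for $J_0$ large enough,
\[
 -\partial_jF\ge\frac{c_2\psi(1)}{19}-2\gamma\ge\gamma .
\]

\emph{Case 3: $1\le\tau<3$, and $\omega_j^->0$ for some $j\ge1$.} Here $F=\tau-W^-$, and \eqref{eq:tau} gives $\partial_\tau W^-\ge3/4$. Take the largest such $j$. Then $\beta_j<1$ and, as in Case 1,
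\[
 W^-=\beta_{j+1}\big[D_j^-\beta_{j+2}(1-\beta_j)+D_{j-1}^-\beta_j\big].
\]
For $l\in\{j-1,j\}$, \eqref{eq:pull} gives $\partial_jD_l^-\ge\frac\gamma2\partial_\tau D_l^-$. The coefficient of $\partial_j\beta_j$ is nonnegative because $D_{j-1}^-\ge D_j^-\ge0$. Therefore
\[
 -\partial_jF\ge\frac\gamma2\,\partial_\tau W^-\ge\frac{3\gamma}8 .
\]

\emph{Case 4: all remaining points.} Either $\tau<1$, in which case $D_j^-$ vanishes near the point for every $j\ge1$, or $\tau<3$ and $\omega_j^-=0$ for every $j\ge1$. In both situations,
\[
 F=\tau+\gamma(1-\Gamma(\tau))(\phi_1+\phi_2)-D_0^-\beta_1\beta_2,\qquad
 \partial_\tau F=1-\gamma\Gamma'(\tau)(\phi_1+\phi_2)-2\beta_1\beta_2 .
\]
By \eqref{eq:tau}, $\beta_j<1$ for some $j\in\{1,2\}$. For this $j$, \eqref{eq:pull} gives
\[
 -\partial_jF\ge\frac\gamma2\big(1-\Gamma(\tau)+2\beta_1\beta_2\big).
\]
If $\tau=0$, the right side is at least $\gamma/2$. If $\tau>0$, then \eqref{eq:tau} gives $2\beta_1\beta_2\ge3/4-10\gamma\ge1/2$, and the right side is at least $\gamma/4$.
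\end{IEEEproof}

\end{document}
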